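# The small-load area law for an elastic half-space on an isotropic Gaussian foundation: exact constant and first correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linearly elastic half-space is pressed without friction, at mean pressure $p$, onto a rigid foundation. The height of the foundation is a fixed isotropic Gaussian field with finite mean square slope and a mild decay of correlations. We determine the active set and the contact pressure of this Signorini problem as $p\to0$, with all elastic interactions included. The normalized ratio $\kappa$ of contact area to load tends to $\sqrt{2\pi}$, as Bush, Gibson and Thomas predicted in 1975. If all spectral moments are finite, then $\kappa=\sqrt{2\pi}\,[1-(\alpha+o(1))/(54\log(1/p))]$, where $\alpha$ is Nayak's parameter. Replacing summits by paraboloids overstates this correction by the factor $19/4$. Penalty regularization preserves the leading term if its parameter grows faster than $\sqrt{\log(1/p)}$, but not if it is fixed.

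*MSC:* 74M15; 49J40; 60G60; 60G70

*Keywords:* Contact problems; Rough surfaces; Active sets; Gaussian fields; Path-following

## 1. Introduction

When an elastic body is pressed against a rigid foundation, the contact zone is itself an unknown. On a rough foundation this zone is a small part of the nominal surface, and its size governs friction, wear and conduction. The standard model is the frictionless Signorini problem for an isotropic half-space and a foundation of Gaussian height. With the mean pressure $p$, the plane strain modulus $E^*$ and the root mean square slope $\sigma$, the area fraction in contact is written as
$$A=\kappa\,\frac{p}{E^*\sigma}.$$

Two approximate theories give different small-load limits for $\kappa$. Bush, Gibson and Thomas [6], building on [12,16], replace the summits of the foundation by paraboloids and apply Hertz's solution to each one separately. They obtain $\sqrt{2\pi}$. Persson's diffusion model [17] gives $\sqrt{8/\pi}$. Simulations typically yield intermediate values [14,18,20], and whether $A/p$ becomes constant at small loads is still being discussed [22].

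There is also disagreement about the deviation from linearity. In asperity models it depends strongly on Nayak's bandwidth parameter $\alpha$ [8], while simulations show a much weaker dependence [20,21]. The neglect of elastic interaction is usually regarded as the main defect of these models. Coalescence and the assumption of constant curvature are also listed in [21].

In this paper we solve the small-load problem for the Signorini model itself. The foundation is isotropic and Gaussian, and its spectrum satisfies condition (A) below. There are three main results.

1. Interaction and coalescence of summits change the pressure by a relative amount that is at most a power of the load (Theorem 3).
2. The limit of $\kappa$ is $\sqrt{2\pi}$, and the pressure is asymptotically an explicit function of the local height and slope (Theorem 5). The mean square curvature may be infinite.
3. For smooth foundations the first correction is $-\alpha/(54\log(1/p))$ in relative terms (Theorem 6). Paraboloidal summits give the wrong coefficient because they lack a quartic term.

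The limits are taken for a fixed spectrum, and we make no claim about moderate loads.

Our starting point is Stadler's function space treatment of elastic contact [19], which uses the path-following approach of [13]. There the pressure is a Lagrange multiplier, approximated along a path of regularized problems. We use the same path to construct the solution. It also yields a log-concavity property that turns estimates for the multiplier into estimates for the active set.

We know of no earlier proof of the constant $\sqrt{2\pi}$ for the interacting problem, and the correction appears to be new. Related rigorous work concerns the homogenization of thin obstacles placed on small random sets [7]. We rely on the classical description of high Gaussian excursions [1–3] and on the $L^1$ theory of Brezis and Strauss [5].

Section 2 states the problem. Section 3 reduces it to independent indenters, and Section 4 derives the area law. Section 5 returns to the regularization path. Two longer arguments are given in the appendices.

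## 2. Problem statement

Let $h$ be a centered stationary Gaussian field on $\mathbb R^2$ with covariance $\rho(x)=\int e^{ik\cdot x}\nu(dk)$. Throughout we assume that
$$\nu\neq0\text{ is rotation invariant},\qquad \int(|k|^2+|k|^{-\beta})\,\nu(dk)<\infty\quad\text{for some }\beta\in(0,\tfrac12].\tag{A}$$
The condition at $k=0$ holds, for example, if $\nu$ has a bounded density there. Since $\nu$ has no atoms, $h$ is ergodic. Its paths lie in $W^{1,q}_{\rm loc}$ for all $q<\infty$ and are therefore continuous.

We rescale heights, lengths and pressures so that
$$\mathbb Eh^2=1,\qquad \mathbb E(\partial_ih)^2=1,\qquad E^*=2.$$
Then $\sigma=\sqrt2$ and $\kappa=2\sqrt2\,A/p$. Nayak's parameter is $\alpha=\mathbb E(\partial_1^2h)^2$. Stationary phase on circles gives
$$|\rho(x)|+|\nabla\rho(x)|+|\nabla^2\rho(x)|\le C|x|^{-\beta}.\tag{1}$$
Moreover, $\bar\rho(r):=\sup_{|x|\ge r}|\rho(x)|<1$ for $r>0$, and $1-\rho(x)\ge c|x|^2$ for $|x|\le7$.

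Positive constants $c,C$ may change from line to line and depend on $\nu$. We write $B_r$ for the disc of radius $r$ about $0$, and $\varphi,\bar\Phi$ for the standard normal density and upper tail.

A random variable $X$ is identified with the stationary field obtained by translating $h$, and $\|X\|_q^q=\mathbb E|X|^q$. Convolution with the Poisson kernel $P_s(x)=s/(2\pi(s^2+|x|^2)^{3/2})$ defines a symmetric Markov semigroup $e^{-s\Lambda}$ on these variables. The domain $D(\Lambda)$ of $\Lambda=(-\Delta)^{1/2}$ consists of the $X$ with $X,\nabla X\in L^2$. Transference of the Riesz transform bounds [10] gives
$$\|\Lambda X\|_q\le C_q\|\nabla X\|_q,\qquad 1<q<\infty.\tag{2}$$

For $\gamma\in(0,\infty]$, a gap $g$ and a pressure $\lambda$ *obey the contact law* if
$$\lambda=\gamma\max(0,-g)\quad(\gamma<\infty),\qquad\qquad g\ge0,\ \ \lambda\ge0,\ \ \lambda g=0\quad(\gamma=\infty).$$
In the absence of tangential traction, $(E^*/2)\Lambda$ maps the normal displacement of the half-space to the fluctuation of the pressure [15]. With $u$ denoting the height of the deformed surface, the problem reads:
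$$\text{Find }u\in D(\Lambda)\text{ such that }g=u-h\text{ and }\lambda=p+\Lambda u\text{ obey the contact law.}\tag{$\mathscr P_\gamma$}$$
Thus $(\mathscr P_\infty)$ is the Signorini problem, and finite $\gamma$ gives the regularization of [19] with zero shift. We set
$$S(y)=\mathbb P(\lambda>y),\qquad A=S(0).$$
By ergodicity, $A$ is almost surely the area fraction of the active set $\{\lambda>0\}$. The mean gap is $\mathbb Eu$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $p>0$ and $\gamma\in(0,\infty]$.*

(a) *Problem $(\mathscr P_\gamma)$ has a unique solution, and $\operatorname{Var}u\le1$. The pressures satisfy $\lambda_\gamma\to\lambda_\infty$ in $L^2$ as $\gamma\to\infty$.*

(b) *The function $S$ is log-concave on $[0,\infty)$.*

(c) *Let $(g,\lambda)$ and $(g',\lambda')$ in $D(\Lambda)\times L^2$ obey the contact law. Put $f=\lambda-\Lambda g$ and $f'=\lambda'-\Lambda g'$. Then*
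$$\mathbb E(\lambda-\lambda')_+\le\mathbb E(f-f')_+,\qquad \mathbb E[(f-f')1_{\{g'>g\}}]\ge0.$$

By (c), $A$ is nondecreasing in $p$. By (b), whenever $S(2y)>0$,
$$S(y)\le A\le S(y)^2/S(2y).\tag{3}$$

We also need the deterministic problem for a single indenter. Let $G(x)=1/(2\pi|x|)$ be the Boussinesq kernel.

**Lemma 2.** *For compactly supported $\psi\in H^1(\mathbb R^2)$ there is a unique compactly supported $\ell=\ell_\gamma[\psi]\in L^2(\mathbb R^2)$ such that $G*\ell-\psi$ and $\ell$ obey the contact law. It vanishes on $\{\psi\le0\}$, depends only on $\psi_+$, and tends to $\ell_\infty[\psi]$ in $L^2$ as $\gamma\to\infty$. If $\psi,\psi'$ are supported in a disc of radius $R$, then, uniformly in $\gamma$,*
$$\|\ell_\gamma[\psi]\|_{L^q}\le C_q\|\nabla\psi\|_{L^q}\quad(1<q<\infty),\qquad \|\ell_\gamma[\psi]-\ell_\gamma[\psi']\|_{L^1}\le CR\|\nabla(\psi-\psi')\|_{L^2}.\tag{4}$$

Uniqueness implies the scaling rule
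$$\ell_\gamma[\delta\psi(\cdot/r)]=(\delta/r)\,\ell_{\gamma r}[\psi](\cdot/r).\tag{5}$$

## 3. A family of independent indenter problems

Fix a level $t$, and call the points of $\{h>t\}$ *exceedances*. A *summit* is a nonempty set $K$ of exceedances that has diameter at most $1$ and distance at least $5$ from all other exceedances. Distinct summits are disjoint. We let each summit, with its true shape, indent its own half-space:
$$\psi_K=(h-t)1_K,\qquad \lambda_K=\ell_\gamma[\psi_K],\qquad \mu=\mu_t=\sum_K\lambda_K.$$

Let $\mathcal K$ be the union of the summits, and let $K_0$ be the summit containing $0$ if there is one. For every stationary $X\ge0$,
$$\mathbb E[X;\,0\in\mathcal K]=\mathbb E\Big[\frac1{|K_0|}\int_{K_0}X;\ 0\in\mathcal K\Big].\tag{6}$$
Indeed, put $m(x,y)=X(y)/|K|$ if $x,y$ lie in the same summit $K$, and $m=0$ otherwise. Stationarity gives $\mathbb E\int m(x,0)\,dx=\mathbb E\int m(0,y)\,dy$, which is (6). Since $\nabla h(0)$ is independent of $h(0)$, (4) and (6) yield
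$$\mathbb E\mu^q\le C_q\bar\Phi(t),\qquad 1\le q<\infty.\tag{7}$$
The case $q=1$ follows from $q=2$ by the Cauchy–Schwarz inequality.

**Theorem 3.** *Assume (A) and put $\eta=e^{-t^2/2}$. There are $c,t_0>0$ such that, for all $t\ge t_0$, $p>0$ and $\gamma\in(0,\infty]$, the solution of $(\mathscr P_\gamma)$ satisfies*
$$\mathbb E|\lambda-\mu_t|\le|p-\mathbb E\mu_t|+\eta^{1+c}.\tag{8}$$
*Moreover, $\mathbb Eu\le t+\eta^c$ if $p\ge\mathbb E\mu_t+\eta^{1+c}$, and $\mathbb Eu\ge t-\eta^c$ if $p\le\mathbb E\mu_t-\eta^{1+c}$.*

The proof is given in Appendix B. The difficulty is that $G$ is not integrable, so the displacements caused by the summits cannot be added. We add them with a screened kernel instead. The screening length is long enough for the load to average out and short enough for the interaction to remain negligible.

For $\gamma=\infty$ we shall see that $\mathbb E\mu_t$ is of order $\eta/t$. At the load $p=\mathbb E\mu_t$, the relative error in (8) is therefore at most a power of $p$.

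## 4. Towards the area law

We first study indenters close to a paraboloid and then average over the summits.

### 4.1. Nearly Hertzian indenters

The symbol $\tilde O$ denotes a bound up to a power of $\log t$ as $t\to\infty$. The following proof uses the classical integration of $G$ along lines [15]. Its linearized form is Galin's theorem on polynomial punches.

**Lemma 4.** *Put $\Psi_0=1-\frac12|x|^2$ and $Q_0=1-|x|^2$. Then $\ell_\infty[(\Psi_0)_+]=\frac4\pi(Q_0)_+^{1/2}$. Suppose further that*
$$\psi=\Psi_0+\sum_{j=1}^6t^{-j}\psi_j+\tilde O(t^{-7})\quad\text{in }C^1(\bar B_2),$$
*where the $\psi_j$ are polynomials of degree at most $8$ with coefficients $\tilde O(1)$, and*
$$t^{-1}\psi_1=-\tfrac d2(x_1^2-x_2^2),\qquad t^{-2}\psi_2=b|x|^4+\text{an odd polynomial}.$$
*Then $\ell=\ell_\infty[\psi_+1_{B_2}]$ satisfies, for all $y>0$,*
$$\int\ell=\tfrac83\big(1+\tfrac13d^2+\tfrac45b\big)+\tilde O(t^{-3}),\tag{9}$$
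$$\int\min(1,\ell/y)=\pi\big(1+\tfrac49d^2+\tfrac83b\big)+\tilde O(t^{-3}+y+t^{-7}/y).\tag{10}$$

**Proof.** *Step 1: exact solutions.* Let $Q$ be a real polynomial of bounded degree close to $Q_0$, and put $\ell_Q=\frac4\pi Q_+^{1/2}1_{B_2}$. For a unit vector $n$ and $|s|\le2$, set $P(r)=Q(sn+rn^\perp)$ and
$$J_Q(s,n)=-\frac1{\pi i}\oint_{|r|=3}r\sqrt{-P(r)/r^2}\,dr,\qquad \Psi_Q(x)=\langle J_Q(x\cdot n,n)\rangle .$$
Here $\langle\cdot\rangle$ is the mean over $n$. We use the principal square root, which is allowed because $|1+P/r^2|<\frac12$ on the contour.

By Rouché's theorem, $P(r)=(a^2-(r-r_0)^2)U(r)$, where $a^2,r_0$ are real and $U$ is holomorphic and close to $1$ on $|r|\le3$. Collapsing the contour onto the segment between the two roots gives
$$J_Q=\frac2\pi a^2\int_{-1}^1\sqrt{1-\tau^2}\,\sqrt{U(r_0+a\tau)}\,d\tau .$$
The integral is real and positive, whether $a$ is real or imaginary. Hence the integral of $\ell_Q$ along the line equals $2(J_Q)_+$.

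Polar coordinates about $x\in B_2$ now give
$$G*\ell_Q(x)=\langle J_Q(x\cdot n,n)_+\rangle\ge\Psi_Q(x).$$
Equality holds if $Q(x)>0$, since then $a^2>0$ for every line through $x$. We have $J_{Q_0}=1-s^2$ and $\Psi_{Q_0}=\Psi_0$. Thus $\Psi_Q<0$ for $\frac32\le|x|\le2$, and
$$\ell_Q=\ell_\infty[(\Psi_Q)_+1_{B_2}].$$
This includes the first assertion.

*Step 2: matching the profile.* The map $Q\mapsto\Psi_Q\in C^1(\bar B_2)$ is analytic. Taking residues at infinity shows that its Taylor terms at $Q_0$ are polynomials in $x$. Its derivative $D$ acts on $q(sn+rn^\perp)$ by deleting odd powers of $r$, replacing $r^{2j}$ by $\binom{2j}{j}4^{-j}(1-s^2)^j$, and averaging with $s=x\cdot n$. So $D$ preserves parity and does not raise the degree.

In $B_1$ we have $Dq=G*(\frac2\pi qQ_0^{-1/2}1_{B_1})$. Since $G$ is strictly positive definite, $D$ is injective. It is therefore bijective on the polynomials of degree at most any given number.

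We can thus solve recursively, and uniquely, for $Q=Q_0+\sum_{j=1}^6t^{-j}q_j$ so that the expansions of $\Psi_Q$ and $\psi$ agree through order six. The $q_j$ have coefficients $\tilde O(1)$, and $\Psi_Q-\psi=\tilde O(t^{-7})$ in $C^1$. After multiplication by a cutoff function, (4) gives $\|\ell-\ell_Q\|_{L^1}=\tilde O(t^{-7})$.

Also $|\{0<\ell_Q<y\}|\le Cy$. It remains to expand the load $\int\ell_Q$ and the area $|\{\ell_Q>0\}|$, which are smooth functions of $Q$. Up to $\tilde O(t^{-3})$, the contributions of $\psi_1$ and $\psi_2$ add, and that of $\psi_2$ is linear. Its odd part contributes nothing.

*Step 3: the quartic term.* The rule for $D$ gives
$$D1=1,\qquad DQ_0=\tfrac12-\tfrac14|x|^2,\qquad DQ_0^2=\tfrac38\big(1-|x|^2+\tfrac38|x|^4\big).$$
Hence $Dq=b|x|^4$ for $q=b(\frac83-\frac{32}3Q_0+\frac{64}9Q_0^2)$. The area changes by $\pi q|_{Q_0=0}=\frac83\pi b$. The load changes by $2\int_0^1qQ_0^{-1/2}dQ_0=\frac83\cdot\frac45b$.

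*Step 4: unequal curvatures.* Let $Q$ be a multiple of $1-x_1^2/a_1^2-x_2^2/a_2^2$, with $a_{1,2}^2=a^2(1\pm\omega)$, and let $F$ be its load. For $n=(\cos\theta,\sin\theta)$ we find
$$J_Q=\tfrac38F\,(H^{-1}-s^2H^{-3}),\qquad H^2=a^2(1+\omega\cos2\theta).$$
Up to $O(\omega^3)$, the condition $\Psi_Q=\Psi_0-\frac d2(x_1^2-x_2^2)$ reads
$$\frac{3F}{8a}\big(1+\tfrac3{16}\omega^2\big)=1,\qquad \frac{3F}{8a^3}\big(1+\tfrac{15}{16}\omega^2\big)=1,\qquad d=-\tfrac34\omega .$$
To this order, $a^2=1+\frac34\omega^2$ and $F=\frac83(1+\frac13d^2)$. The area is $\pi a^2\sqrt{1-\omega^2}=\pi(1+\frac49d^2)$. ∎

### 4.2. The leading term

**Theorem 5.** *Assume (A). Let $p\to0$ and define $t$ by $p=\bar\Phi(t)/\sqrt\pi$. Suppose that $\gamma=\infty$, or more generally that $\gamma/t\to\infty$. Put*
$$\lambda^{H}=\frac4\pi\Big(t(h-t)-\tfrac12|\nabla h|^2\Big)_+^{1/2}.$$
*Then the solution of $(\mathscr P_\gamma)$ satisfies*
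$$\mathbb E|\lambda-\lambda^H|=o(p),\qquad \mathbb Eu=t+o(1/t),\qquad A\sim\tfrac12\bar\Phi(t),\qquad \kappa\to\sqrt{2\pi}.$$
*Moreover, $S(y)/A\to e^{-\pi^2y^2/16}$ for $y\ge0$. The symmetric difference of the active set and $\{\lambda^H>0\}$ has area fraction $o(A)$.*

**Proof.** *Step 1: the local shape.* We condition on $h(0)>t$ and write
$$h(0)=t+\zeta/t,\qquad \xi=\nabla h(0),\qquad h=h(0)\rho+\tilde h .$$
The field $\tilde h$ is independent of $h(0)$ and vanishes at $0$. The density of $\zeta$ is proportional to $e^{-\zeta-\zeta^2/(2t^2)}$. It tends to $e^{-\zeta}$ and is bounded by $Ce^{-\zeta}$. Consider
$$\psi^t(x):=t\,(h(x/t)-t)=\zeta\rho(x/t)-t^2(1-\rho(x/t))+t\tilde h(x/t).$$
The Gaussian field $\nabla\tilde h$ is continuous in mean square and equals $\xi$ at $0$. Also $\rho\in C^2$ and $\nabla^2\rho(0)=-I$. Therefore $\psi^t-\psi\to0$ in probability in $W^{1,4}_{\rm loc}$, where
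$$\psi(x)=\zeta+\xi\cdot x-\tfrac12|x|^2.$$

By Morrey's inequality, $\|\sup_{B_{2r}}|\tilde h|\|_4\le Cr$. Suppose $\zeta\le cR^2/2$ and $r\ge R/t$. An exceedance with $r\le|x|\le\min(2r,6)$ then requires $\tilde h(x)\ge ctr^2/2$, which has probability at most $C(tr)^{-4}$. Summing over dyadic $r$ gives
$$\mathbb P\big(\text{there is an exceedance with }R/t\le|x|\le6\ \big|\ h(0)>t\big)\le CR^{-4}.\tag{11}$$
Outside this event, and for $t\ge2R$, the origin lies in a summit and $tK_0=\{\psi^t>0\}\cap B_R$.

*Step 2: the local pressure.* Lemma 4 and (5) give
$$\ell_\infty[\psi_+]=\tfrac4\pi\big(\psi-\tfrac12|\nabla\psi|^2\big)_+^{1/2}.$$
We restrict further to the event $\{\psi>0\}\subset B_R$, whose complement has small probability for large $R$. Multiply $\psi^t$ and $\psi$ by a cutoff that equals $1$ on $B_R$ and is supported in $B_{2R}$. By (5), Lemma 2 and $\gamma/t\to\infty$, the function $\lambda_{K_0}(\cdot/t)$ approaches $\ell_\infty[\psi_+]$ in $L^1(B_R)$ in probability.

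The same holds for $\lambda^H(\cdot/t)=\frac4\pi(\psi^t-\frac12|\nabla\psi^t|^2)_+^{1/2}$. The area $|tK_0|$ approaches $|\{\psi>0\}|>0$. Letting $t\to\infty$ and then $R\to\infty$, we see that the mean of $|\mu-\lambda^H|$ over $K_0$ tends to zero in conditional probability.

By Jensen's inequality, (6) and (7), this mean has a bounded conditional second moment. Exceedances outside $\mathcal K$ are negligible by (11) and the Cauchy–Schwarz inequality. Hence (6) gives
$$\mathbb E|\mu-\lambda^H|=o(\bar\Phi(t)).\tag{12}$$

*Step 3: conclusion.* In the limit, $\zeta$ and $\frac12|\xi|^2$ are independent standard exponential variables. Consequently,
$$\mathbb P(\lambda^H>y)\sim\tfrac12\bar\Phi(t)e^{-\pi^2y^2/16},\qquad \mathbb E\mu_t\sim\mathbb E\lambda^H\sim\bar\Phi(t)/\sqrt\pi=p .$$
Now (8) and (12) give $\mathbb E|\lambda-\lambda^H|=o(p)$. By Markov's inequality, $S(y)\sim\frac12\bar\Phi(t)e^{-\pi^2y^2/16}$ for each $y>0$. Letting $y\downarrow0$ in (3) extends this to $y=0$. Thus $A/p\to\sqrt\pi/2$, that is, $\kappa\to\sqrt{2\pi}$.

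The two sets in the last assertion have asymptotically equal area fractions, and
$$\mathbb P(\lambda^H>0=\lambda)\le\mathbb P(0<\lambda^H\le y)+\mathbb E|\lambda-\lambda^H|/y .$$
This proves that assertion. Finally, $\mathbb E\mu_{t\pm\theta/t}\sim e^{\mp\theta}p$ for every fixed $\theta>0$. The second part of Theorem 3, applied at these levels, gives $\mathbb Eu=t+o(1/t)$. ∎

In particular $A\sim\frac12\mathbb P(h>\mathbb Eu)$, so the contact area is asymptotically half the bearing area at the true mean separation.

### 4.3. The first correction

**Theorem 6.** *Assume (A) and $\int|k|^j\nu(dk)<\infty$ for all $j\in\mathbb N$. For the Signorini problem $(\mathscr P_\infty)$, as $p\to0$,*
$$\kappa=\sqrt{2\pi}\left(1-\frac{\alpha+o(1)}{54\log(1/p)}\right).$$

**Proof.** *Step 1: regular peaks.* The field $h$ is now smooth. Call a point $x$ *$(M,R)$-tame* if
$$0<t(h(x)-t)\le M,\qquad \|h(x+\cdot)-h(x)\rho\|_{C^9(B_R)}\le M .$$
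Let $M$ be a power of $\log t$ and $R\ge6$. At a tame point,
$$h(x+z)\le t+M/t+CM|z|-ct|z|^2\qquad(|z|\le6).$$
All exceedances within distance $6$ of $x$ thus lie within distance $CM/t$, where $\nabla^2h=-tI+O(M)$. Hence $x$ lies in a convex summit with exactly one critical point.

A *regular peak* is a critical point that is $(\log^6t,6)$-tame. Given $h(0)>t$, the origin is $(\log^2t,7)$-tame except with probability $O(t^{-N})$ for every $N$. This follows from the exponential tail of $\zeta$ and the Gaussian tail of $\|\tilde h\|_{C^9(B_7)}$.

In that case the critical point $x_*$ of $K_0$ is a regular peak, because $|x_*|\le C\log^2t/t$ and $t(h(x_*)-t)\le C\log^4t$. By (7) and the Cauchy–Schwarz inequality, summits without a regular peak contribute only $O(t^{-N}\bar\Phi(t))$ to $\mathbb E\mu$, for every $N$.

Put $y=t^{-3}$, and let $\phi(s)=s$ or $\phi(s)=\min(1,s/y)$. The density of $\nabla h(0)$ at zero is $1/(2\pi)$. The weighted Kac–Rice formula [2, Chapter 6] therefore gives
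$$\mathbb E\phi(\mu)=\frac1{2\pi}\,\mathbb E\Big[\det\nabla^2h(0)\int\phi(\lambda_{K_0});\ 0\text{ is a regular peak}\ \Big|\ \nabla h(0)=0\Big]+O(t^{-N}\bar\Phi(t)).\tag{13}$$

*Step 2: the shape of a regular peak.* Write $h(0)=t+\delta$ with $\delta=\zeta/t$, and denote the eigenvalues of $-\nabla^2h(0)$ by $m(1\pm d)$. These variables are independent of $\nabla h(0)$. Isotropy gives
$$\mathbb E[\partial_1^2h\,\partial_2^2h]=\mathbb E(\partial_1\partial_2h)^2=\alpha/3,\qquad \mathbb E[h\,\partial_i^2h]=-1.$$
Hence $m=h(0)+X$ and $md=Y$, where $(X,Y)$ is independent of $h(0)$ and
$$\mathbb EX=0,\qquad \mathbb EX^2=\tfrac23\alpha-1,\qquad \mathbb EY^2=\tfrac23\alpha .$$

Use principal axes, and put $r=\sqrt{\delta/m}=\tilde O(1/t)$ and $\psi(x)=(h(rx)-t)/\delta$. The derivatives of $\psi$ of order $j$ are $r^{j-2}/m$ times those of $h$. Moreover,
$$h=h(0)\rho+\tilde O(1)\ \text{ in }C^9(B_6),\qquad \rho(x)=1-\tfrac12|x|^2+\tfrac\alpha{24}|x|^4+O(|x|^6).$$
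Taylor's formula shows that $\psi$ satisfies the hypotheses of Lemma 4, with
$$d^2=\frac{Y^2}{t^2}+\tilde O(t^{-3}),\qquad b=\frac{\alpha\zeta}{24t^2}.$$
Since $K_0$ is convex and $\psi<0$ on $\partial B_2$, we have $K_0\subset B_{2r}$.

By (5), the load $\int\lambda_{K_0}$ is $\delta^{3/2}m^{-1/2}$ times (9). Likewise, $\int\min(1,\lambda_{K_0}/y)$ is $\delta/m$ times (10), with $y$ replaced by $y/\sqrt{\delta m}$. The error in (10) is then $\tilde O(t^{-3}(1+\zeta^{-1/2}))$, which is integrable in $\zeta$ near zero.

*Step 3: averaging.* We insert these expressions into (13), together with
$$\det\nabla^2h(0)=m^2(1-d^2),\qquad m=t\Big(1+\frac Xt+\frac\zeta{t^2}\Big),\qquad \varphi(t+\delta)=\varphi(t)e^{-\zeta-\zeta^2/(2t^2)}.$$
After expansion, the restriction to regular peaks can be removed at relative cost $O(t^{-N})$. Up to relative errors $\tilde O(t^{-3})$, we obtain
$$\mathbb E\min(1,\mu/y)=\frac{\varphi(t)}{2t}\int_0^\infty\zeta e^{-\zeta}\Big[1+\frac1{t^2}\Big(\zeta-\frac{\zeta^2}2-\frac59\mathbb EY^2+\frac{\alpha\zeta}9\Big)\Big]d\zeta,$$
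$$\mathbb E\mu=\frac{4\varphi(t)}{3\pi t}\int_0^\infty\zeta^{3/2}e^{-\zeta}\Big[1+\frac1{t^2}\Big(\frac{3\zeta}2-\frac{\zeta^2}2+\frac38\mathbb EX^2-\frac23\mathbb EY^2+\frac{\alpha\zeta}{30}\Big)\Big]d\zeta .$$
Since $\bar\Phi(t)=\varphi(t)t^{-1}(1-t^{-2}+O(t^{-4}))$, these become
$$\mathbb E\min(1,\mu/y)=\frac{\bar\Phi(t)}2\Big(1-\frac{4\alpha}{27t^2}+\tilde O(t^{-3})\Big),\qquad \mathbb E\mu=\frac{\bar\Phi(t)}{\sqrt\pi}\Big(1-\frac{\alpha}{9t^2}+\tilde O(t^{-3})\Big).\tag{14}$$

*Step 4: the interacting problem.* Take the load $p_t=\mathbb E\mu_t$. By (8), the first formula in (14) also holds for $\lambda$. Log-concavity and Theorem 5 give
$$A\ge\mathbb E\min(1,\lambda/y)\ge S(y)\ge A\,(S(1)/A)^y\ge A(1-Ct^{-3}).$$
Therefore
$$\frac{A(p_t)}{p_t}=\frac{\sqrt\pi}2\Big(1-\frac\alpha{27t^2}+\tilde O(t^{-3})\Big).$$
By the second formula in (14), every small $p$ lies between two loads $p_{t'}$ and $p_{t''}$ whose ratio is $1+o(1/\log(1/p))$. Both $t'^2$ and $t''^2$ are asymptotic to $2\log(1/p)$. Since $A$ is monotone in $p$, the theorem follows. ∎

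Replacing a summit by its osculating paraboloid amounts to setting $b=0$. The coefficients $\frac4{27}$ and $\frac19$ in (14) then become $\frac{10}{27}$ and $\frac7{36}$. Their difference is $\frac{19}{108}$ instead of $\frac4{108}$, so this approximation overstates the influence of $\alpha$ by the factor $19/4$. By Theorem 3, interaction and coalescence play no part at this order. The result agrees qualitatively with the weak dependence on $\alpha$ observed in [20,21].

There is an independent check on the quartic term. The set $\{\psi>0\}$ has area $2\pi(1+\frac12d^2+4b)+\tilde O(t^{-3})$. Averaging as above gives $\bar\Phi(t)(1+(-\frac\alpha3+\frac\alpha3)t^{-2}+\tilde O(t^{-3}))$, in agreement with the exact value $\mathbb P(h>t)$. Without $b$, the cancellation fails.

## 5. Consequences for path-following

Following [13,19], define the path-value function
$$V(\gamma)=\min_{u\in D(\Lambda)}\mathbb E\Big[\tfrac12u\Lambda u+pu+\tfrac\gamma2(h-u)_+^2\Big],\qquad \bar V=\lim_{\gamma\to\infty}V(\gamma).$$
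In [19], $V$ is modeled by $C_1-C_2/(E+\gamma)$. We identify the constant that $C_2$ represents for large $\gamma$. We also show that a path stopped too early gives a different area law.

**Proposition 7.** *Assume (A) and let $p\to0$.*

(a) $\displaystyle\lim_{\gamma\to\infty}\gamma(\bar V-V(\gamma))=\tfrac12\mathbb E\lambda_\infty^2\sim4\pi^{-3/2}p$.

(b) *If $1\le\gamma=o(\sqrt{\log(1/p)})$, then the coefficient of $(\mathscr P_\gamma)$ satisfies $\kappa\sim4\sqrt{\log(1/p)}/\gamma\to\infty$.*

**Proof.** (a) The function $V$ is concave, with supergradient $\mathbb E\lambda_\gamma^2/(2\gamma^2)$. Integration and Lemma 1(a) give the equality. Log-concavity and Theorem 5 bound $S(y)/A$ by $Ce^{-cy}$. Hence $\mathbb E\lambda_\infty^2/A\to16/\pi^2$, while $A\sim\sqrt\pi\,p/2$.

(b) Choose $t$ with $\gamma\mathbb E(h-t)_+=p$. Then $p\sim\gamma\bar\Phi(t)/t$ and $t^2\sim2\log(1/p)$. On a summit we have $0\le\gamma\psi_K-\lambda_K\le\gamma^2G*\psi_K$, and so
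$$\int_K(\gamma\psi_K-\lambda_K)\le\min(1,\gamma\operatorname{diam}K)\int_K\gamma\psi_K .$$
By (11), $\gamma\operatorname{diam}K_0\to0$ in conditional probability. Thus (6) and (8) give $\mathbb E|\lambda-\gamma(h-t)_+|=o(p)$. It follows that $S(\gamma y/t)\sim\bar\Phi(t)e^{-y}$ for $y>0$. Now (3) yields $A\sim\bar\Phi(t)\sim pt/\gamma$. ∎

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1(c).** Put $w=g'-g$. If $0\le\chi\le1$ and $\chi w=w_+$, then
$$\mathbb E[\chi(w-e^{-s\Lambda}w)]\ge\mathbb Ew_+-\mathbb Ee^{-s\Lambda}w_+=0.$$
Hence $\mathbb E[\chi\Lambda w]\ge0$, that is, $\mathbb E[\chi(\lambda-\lambda')]\le\mathbb E[\chi(f-f')]$. By the contact law, $w>0$ implies $\lambda\ge\lambda'$, and $\lambda>\lambda'$ implies $w\ge0$. The two claims follow by taking for $\chi$ the indicators of $\{w>0\}\cup\{\lambda>\lambda'\}$ and of $\{w>0\}$.

**Lemma 1(a).** By (c), the pressure is unique. Two solutions then differ by an element of the kernel of $\Lambda$, which is constant by ergodicity. The constant is zero because the solutions agree on $\{\lambda>0\}$ and $\mathbb E\lambda=p>0$.

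For $\gamma<\infty$, put $R_\gamma=\gamma(\gamma+\Lambda)^{-1}$. Problem $(\mathscr P_\gamma)$ is equivalent to
$$u=R_\gamma\max(u,h)-p/\gamma .$$
Iteration from $R_\gamma h-p/\gamma$ produces an increasing sequence. To bound it, let $X_s$ be an independent Cauchy process with transition kernel $P_s$, and set
$$\bar u(x)=\mathbb E_X\sup_{s\ge0}\,(h(x+X_s)-ps).$$
Then $\bar u\ge h$ and $e^{-s\Lambda}\bar u-ps\le\bar u$. Hence $\bar u$ dominates all iterates.

The variable $H=\sup_x|h(x)|(1+|x|)^{-1/4}$ has all moments, by Sobolev's embedding on unit squares. The variable $Z=\sup_s(1+|X_s|)^{1/4}(1+s)^{-1/2}$ is square integrable, by scaling and $\mathbb E\sup_{s\le1}|X_s|^{1/2}<\infty$. Therefore $\bar u\le p+H^2\,\mathbb EZ^2/(4p)\in L^2$. The iterates converge in $L^2$ to a solution $u_\gamma$, and these solutions are bounded in $L^2$ for $\gamma\ge1$.

By induction, $u_\gamma(0)$ is a convex function of the path $h$. It is also $1$-Lipschitz for perturbations in the supremum norm, and hence in the Cameron–Martin norm. The Gaussian Poincaré inequality gives $\operatorname{Var}u_\gamma\le1$.

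The Markov property gives $\mathbb E[\lambda_\gamma\Lambda g_\gamma]\le0$, so $\|\lambda_\gamma\|_2\le\|p+\Lambda h\|_2$. We now use an argument of Crandall and Pazy [11]. For $\gamma<\gamma'$ we have $\mathbb E[(\lambda_\gamma-\lambda_{\gamma'})(g_\gamma-g_{\gamma'})]\ge0$. Inserting $g_\gamma=(g_\gamma)_+-\lambda_\gamma/\gamma$ gives
$$\mathbb E[(\lambda_\gamma-\lambda_{\gamma'})(\lambda_\gamma/\gamma-\lambda_{\gamma'}/\gamma')]\le0,$$
and therefore
$$\|\lambda_\gamma-\lambda_{\gamma'}\|_2^2\le\|\lambda_{\gamma'}\|_2^2-\|\lambda_\gamma\|_2^2.\tag{A.1}$$
Thus $\lambda_\gamma$ converges strongly to some $\lambda$. A weak limit $u$ of $u_\gamma$ satisfies $p+\Lambda u=\lambda\ge0$, $u\ge h$ and $\operatorname{Var}u\le1$. Finally, $\mathbb E[\lambda(u-h)]=-\lim\mathbb E\lambda_\gamma^2/\gamma=0$. So $u$ solves $(\mathscr P_\infty)$.

**Lemma 1(b).** For $\gamma<\infty$, the events $\{\lambda_\gamma>y\}$ are superlevel sets of the concave functional $\gamma(h(0)-u_\gamma(0))$. The law of $h$ is a Gaussian measure on the separable Banach space of continuous functions that are $o(|x|^{1/2})$ at infinity. Such measures are log-concave [4], so $S$ is log-concave. This property passes to the limit $\gamma\to\infty$ at continuity points, and then everywhere by right continuity. ∎

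**Lemma 2.** For $\psi$ supported in $B_R$ we have $\|\Lambda\psi\|_{L^1}\le CR\|\nabla\psi\|_{L^2}$. On $B_{2R}$ this is the Cauchy–Schwarz inequality. Outside, it follows from $|\Lambda\psi|\le C\|\psi\|_{L^1}|x|^{-3}$ and Poincaré's inequality.

For $\varepsilon>0$, the operator $-(\Lambda+\varepsilon)$ generates an exponentially decaying sub-Markov semigroup on $L^1(\mathbb R^2)$. By [5, Theorem 1 and Proposition 4], for each $f\in L^1$ there is a unique pair $(g,\ell)$ obeying the contact law with $\ell=f+(\Lambda+\varepsilon)g$. The map $f\mapsto\ell$ is an $L^1$ contraction, and $\|\ell\|_{L^q}\le\|f\|_{L^q}$.

Take $f=(\Lambda+\varepsilon)\psi$. Then $g=G_\varepsilon*\ell-\psi$, where
$$G_\varepsilon=\int_0^\infty e^{-\varepsilon s}P_s\,ds>0.$$
Hence $\ell$ vanishes on $\{\psi\le0\}$. As $\varepsilon\to0$, a subsequence of these pressures converges weakly in $L^2$. Their potentials converge in $L^2_{\rm loc}$, because $G_\varepsilon\to G$ in $L^1_{\rm loc}$ and convolution with $G$ is compact on bounded sets. The contact law and (4) pass to the limit.

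Uniqueness follows from the strict positive definiteness of $G$. Since $G*\ell\ge0$, the same $\ell$ solves the problem for $\psi_+$. Convergence as $\gamma\to\infty$ follows as in (A.1). ∎

## Appendix B. Proof of Theorem 3

All estimates hold for large $t$, uniformly in $\gamma$.

*Step 1: rare events.* Let $N_y$ be the event that $y+B_1$ contains an exceedance. We use the Borell–TIS inequality [1]: a bounded centered Gaussian process with variances at most $s^2$ exceeds its expected supremum by $a$ with probability at most $e^{-a^2/(2s^2)}$. Applied to $h(x)$ and to $h(x)+h(x')$, it gives
$$\mathbb P(N_0)\le\eta^{1-o(1)},\qquad \mathbb P(N_0\cap N_y)\le\eta^{2/(1+\bar\rho(|y|-2))-o(1)}\quad\text{uniformly in }|y|\ge4.\tag{B.1}$$
An exceedance $x$ belongs to a summit unless there is an exceedance $x'$ with $\frac12\le|x-x'|\le6$. Let $\mathcal B$ be the event that $B_1$ contains an exceedance outside $\mathcal K$. The same inequality gives
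$$\mathbb P(\mathcal B)\le\eta^{1+c}.\tag{B.2}$$

*Step 2: an exact solution for perturbed data.* Put $\varepsilon=\eta^{7/8}$ and $\chi_K=(1-\operatorname{dist}(\cdot,K))_+$. Define
$$v=G_\varepsilon*\mu=(\Lambda+\varepsilon)^{-1}\mu,\qquad w_1=\sum_K\chi_K\,(v-G*\lambda_K),\qquad w_2=(h-t)_+-\sum_K\psi_K,$$
$$\tilde g=t+v-w_1+w_2-h.$$
On a summit $K$ we have $\tilde g=G*\lambda_K-\psi_K$. Outside $\mathcal K$ we have $\mu=0$ and
$$\tilde g=\Big(1-\sum_K\chi_K\Big)v+\sum_K\chi_K\,G*\lambda_K+(t-h)_+\ge0.$$
Hence $(\tilde g,\mu)$ obeys the contact law. The bounds in Step 3 show that $\tilde g\in D(\Lambda)$, and
$$\tilde f:=\mu-\Lambda\tilde g=R_\varepsilon\mu+\Lambda h+\Lambda(w_1-w_2).\tag{B.3}$$
The true solution has $f=p+\Lambda h$. We must therefore estimate $\Lambda(w_1-w_2)$ and $R_\varepsilon\mu-\mathbb E\mu$.

*Step 3: interaction and coalescence.* From $|\nabla P_s(y)|\le3P_s(y)/|y|$ and $1-e^{-\varepsilon s}\le\sqrt{\varepsilon s}$ we get
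$$|\nabla G_\varepsilon|\le3G_\varepsilon/|y|,\qquad |G-G_\varepsilon|+|y|\,|\nabla(G-G_\varepsilon)|\le C\varepsilon^{1/2}|y|^{-1/2}.$$
If a summit meets $B_1$, it lies in $B_2$, and all other summits lie outside $B_4$. Thus, at the origin,
$$|w_1|+|\nabla w_1|\le C1_{N_0}\int_{|y|\ge4}G_\varepsilon(y)\mu(y)\,dy+C\varepsilon^{1/2}\int_{B_2}|y|^{-3/2}\mu(y)\,dy.\tag{B.4}$$

Hölder's inequality and (7) give $\mathbb E[1_{N_0}\mu(y)]\le C_q\mathbb P(N_0\cap N_y)^{1-1/q}$. Fix $q$ and $R$ large. By (B.1), this bound is at most $\eta^{1+c}$ for $4\le|y|\le R$, and at most $\eta^{31/16}$ for $|y|>R$.

Since $G_\varepsilon\le G$ and $\int G_\varepsilon=\eta^{-7/8}$, the right-hand side of (B.4) has $L^1$ norm at most $\eta^{1+c}$. Its $L^2$ norm is at most $C/\varepsilon$. The same two bounds hold for $|w_2|+|\nabla w_2|\le(|h|+|\nabla h|)1_{\mathcal B}$, by (B.2). Interpolating to a fixed exponent $q'>1$ close to $1$ and using (2), we obtain
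$$\|\Lambda(w_1-w_2)\|_1\le C\|\nabla(w_1-w_2)\|_{q'}\le\eta^{1+c}.\tag{B.5}$$

*Step 4: averaging of the load.* Let $\bar\mu$ be the mean of $\mu$ over $B_1$. The Fourier multiplier of $\mu\mapsto R_\varepsilon(\mu-\bar\mu)$ is bounded by $C\varepsilon$. Hence $\|R_\varepsilon(\mu-\bar\mu)\|_2\le C\eta^{11/8}$, by (7).

Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_2$ and is supported in $B_3$. Set
$$F(\phi)=\frac1\pi\int_{B_1}\ell_\gamma[\chi(\phi-t)],\qquad Z_y=h(y+\cdot)|_{B_3},\qquad \mu^*(y)=F(Z_y).$$
By (4), $F$ is nonnegative and Lipschitz on $H^1(B_3)$, with an absolute constant. The variable $\mu^*$ vanishes outside $N_0$, equals $\bar\mu$ outside $\mathcal B$, and is at most $C(t+\|Z_0\|_{H^1})$. Hence
$$\|\mu^*-\bar\mu\|_1\le\eta^{1+c},\qquad \mathbb E(\mu^*)^2\le\eta^{1-o(1)}.$$

Let $\Sigma_y$ be the cross-covariance operator of $Z_0$ and $Z_y$. Put $Z_y^s=sZ_y+\sqrt{1-s^2}\,Z_y'$, where $Z'$ is an independent copy of $Z$. The Gaussian interpolation formula (see, e.g., [9]) states that
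$$\operatorname{Cov}(\mu^*(0),\mu^*(y))=\int_0^1\mathbb E\big(\nabla F(Z_0),\Sigma_y\nabla F(Z_y^s)\big)_{H^1}\,ds.$$
Here the gradient is taken within the support of the Gaussian law. It exists almost everywhere and vanishes where $F$ attains its minimum $0$.

Let $|y|\ge L:=\eta^{-1/8}$. By (1), $\|\Sigma_y\|\le C|y|^{-\beta}$. The bound (B.1) remains valid when $N_y$ is defined through $Z_y^s$. The covariance is therefore at most $\eta^{2+\beta/8-o(1)}$ in absolute value.

The variance of $R_\varepsilon\mu^*$ is the integral of this covariance against the probability density $\int_0^\infty\varepsilon^2se^{-\varepsilon s}P_s\,ds$. Since $\int_{B_L}P_s\le(L/s)^{3/2}$, this density gives $B_L$ a mass of at most $C(\varepsilon L)^{3/2}=C\eta^{9/8}$. Thus
$$\operatorname{Var}(R_\varepsilon\mu^*)\le\eta^{17/8-o(1)}+\eta^{2+\beta/8-o(1)}.$$
Together these estimates give $\|R_\varepsilon\mu-\mathbb E\mu\|_1\le\eta^{1+c}$.

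*Step 5: conclusion.* By (B.3), (B.5) and Step 4, there is $c_1\in(0,\frac18]$ such that
$$\|\tilde f-\mathbb E\mu-\Lambda h\|_1\le\eta^{1+c_1}.$$
The first inequality of Lemma 1(c), used in both directions, proves (8).

Suppose now that $p\ge\mathbb E\mu+\eta^{1+c_1/2}$. The second inequality of Lemma 1(c) gives
$$(p-\mathbb E\mu)\,\mathbb P(g>\tilde g)\le\eta^{1+c_1}.$$
The variable $\tilde g+h-t=v-w_1+w_2$ is nonnegative and has mean at most $C\eta^{1/8}$. Hence $u\le t+\eta^{1/16}$ outside an event of probability $C\eta^{c_1/2}$. Since $\operatorname{Var}u\le1$, it follows that $\mathbb Eu\le t+\eta^{1/16}+C\eta^{c_1/4}$.

If $p\le\mathbb E\mu-\eta^{1+c_1/2}$, the same argument gives $u\ge\tilde g+h\ge t$ outside such an event, and so $\mathbb Eu\ge t-C\eta^{c_1/4}$. The theorem follows with $c=c_1/5$. ∎
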